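# Extra Right-Hand Sides Do Not Speed Up Deterministic Interior-Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms for linear programs that reach the constraint matrix only by solving Newton systems in exact arithmetic. One call consists of a positive definite scaling matrix and any number of right-hand sides, and all other computation is free. Let the number $n$ of variables be large and even, let the number of equations lie between $n/4$ and $3n/4$, and let the accuracy be $\epsilon=e^{-L}$, where $L$ lies between an absolute constant and $\sqrt n/\ln^2 n$. We prove that every deterministic algorithm needs $\Omega(\sqrt n\,L)$ calls or $\Omega((nL/\ln n)^{2/3})$ right-hand sides in total, even when it starts on the central trajectory. Thus, for $\epsilon=1/n$, the classical short-step iteration bound remains optimal when every call may have $n^{1/6}/\ln n$ right-hand sides. In the same model, random right-hand sides save a power of $n$ in the number of calls. The lower bound also holds for detecting infeasibility.

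## 1. Introduction

Kojima, Megiddo and Mizuno [7] proved global convergence of a primal-dual infeasible-interior-point algorithm that takes long, distinct steps in the primal and dual spaces. Polynomial bounds for variants followed (Zhang [19], Mizuno [13]). Practical codes go further, and solve each factorized Newton system for several right-hand sides (Mehrotra [12], Gondzio [5]). Yet when the numbers of equations and variables are proportional, these devices have not improved the order of the bound $O(\sqrt n\,\ln(1/\epsilon))$ for the short-step algorithms (Renegar [17], Kojima, Mizuno and Yoshise [8], Monteiro and Adler [14]). This paper shows that no deterministic use of them can do so, even with a number of right-hand sides per iteration that grows as a small power of $n$.

For an $m\times n$ matrix $A$ of rank $m$, we work with the pair

$$
\mathcal P:\ \min\{c^Tx : Ax=b,\ x\ge 0\},\qquad
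\mathcal D:\ \max\{b^Ty : A^Ty+z=c,\ z\ge 0\}.
$$

The algorithm of [7] may stand at any point with $x>0$ and $z>0$. There it solves

$$
A\Delta x=r_p,\qquad A^T\Delta y+\Delta z=r_d,\qquad Z\Delta x+X\Delta z=r_c, \tag{1}
$$

where $X=\operatorname{diag}(x)$ and $Z=\operatorname{diag}(z)$. Because the iterate need not be feasible, nothing in the linear program restricts the scaling or the residuals. It is therefore natural to drop the remaining rules as well. We let an algorithm choose any scaling and any right-hand sides, keep every answer, and combine the answers in any way. One scaling with its right-hand sides is a *call*.

For large even $n$, $n/4\le m\le 3n/4$ and $\epsilon=1/n$, our results read as follows.

(a) A deterministic algorithm with at most $n^{1/6}/\ln n$ right-hand sides per call needs $\Omega(\sqrt n\,\ln n)$ calls. One right-hand side per call already attains this order.

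(b) The same lower bound holds for deciding whether a problem has an interior feasible solution or is infeasible by more than $\epsilon$.

(c) A randomized algorithm with the same allowance solves the optimization problem in $O(n^{23/48}\ln^{5/4}n)$ calls with high probability.

The main result is (a), in the general form of Theorem 2.1. Statement (c) shows that its restriction to deterministic algorithms is necessary.

The published lower bounds for interior-point algorithms that we know restrict the trajectory. Todd and Ye [18] obtained order $n^{1/3}$ for a class of long-step algorithms. Deza, Nematollahi and Terlaky [3] came within logarithmic factors of $\sqrt n$ for path-following algorithms. Allamigeon, Benchimol, Gaubert and Joswig [1] and Allamigeon, Gaubert and Vandame [2] excluded strongly polynomial bounds for algorithms that stay near a central path. We assume nothing about the trajectory, and restrict only the access to $A$.

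The method of fixing the data as the algorithm runs is due to Nemirovski and Yudin [15]. The closest uses of it are by Nemirovsky [16] and Kornowski and Shamir [9], who treat matrix-vector products. Our oracle is stronger, since it inverts a newly scaled matrix at every call. The proof rests on the fact that the adversary may change the basis of the right-hand sides within a call. It can then answer all but one of them at a very small cost, and a martingale argument keeps these small costs from compounding.

Two algorithms help to locate the limits of the model. Lee and Sidford [11] use random right-hand sides to estimate leverage scores. Jiang, Kyng and Zöcklein [6] need only logarithmically many iterations, but compute a whole inverse in each. Our proof of (c) combines random estimation, as in [11], with an $\ell_1$ estimate between central points of the kind used in [6].

Section 2 defines the model and states the theorems. Section 3 describes the adversary's moves, and Section 4 proves (a). Sections 5 and 6 prove (b) and (c).

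## 2. Newton Algorithms

Write $e$ for the vector of ones, $e_k$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean norm. Our instances satisfy

$$
AA^T=I,\qquad b=Ae,\qquad c=e. \tag{2}
$$

Hence $(e,0,e)$ is feasible and lies on the central trajectory. Following the stopping criterion of [7], we ask for $(x,y,z)$ with $x\ge0$, $z\ge 0$ and

$$
x^Tz\le \epsilon n,\qquad \|Ax-b\|\le\epsilon,\qquad \|A^Ty+z-c\|\le\epsilon. \tag{3}
$$

Throughout, $L=\ln(1/\epsilon)$.

A *Newton algorithm* is given $m,n,b,c$ and $\epsilon$, but not $A$. In a call it names a symmetric positive definite $n\times n$ matrix $M$ and finitely many right-hand sides $(f,p)\in R^n\times R^m$. For each of them it receives the solution of

$$
M\Delta x-A^T\Delta y=f,\qquad A\Delta x=p. \tag{4}
$$

Each call, and the output, may be an arbitrary function of the earlier answers.

System (1) is the case $M=X^{-1}Z$, $f=X^{-1}r_c-r_d$, $p=r_p$. With $M=I$, system (4) gives products with $A$ and $A^T$. So the model contains the algorithm of [7] under any step length rule based on the iterates and directions. It also allows exact optimization over the span of all directions computed so far. A corrector whose right-hand side depends on an answer counts as a new call.

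**Theorem 2.1.** *There are positive absolute constants $c_0,L_0,n_0$ with the following property. Suppose that*

$$
n\ge n_0 \text{ is even},\qquad n/4\le m\le 3n/4,\qquad L_0\le L\le \sqrt n/\ln^2 n. \tag{5}
$$

*If a deterministic Newton algorithm achieves (3) on every instance (2), then on some instance it makes more than $c_0\sqrt n\,L$ calls or uses more than $c_0(nL/\ln n)^{2/3}$ right-hand sides in total.*

Started from $(e,0,e)$, the algorithms of [8, 14] stay feasible and achieve (3) in $O(\sqrt n\,L)$ iterations, each solving (1) once. This gives the following.

**Corollary 2.2.** *Assume (5), and let $r\ge1$ satisfy $r^3L\ln^2n\le\sqrt n$. Among deterministic Newton algorithms with at most $r$ right-hand sides per call, the optimal worst-case number of calls is $\Theta(\sqrt n\,L)$. The implied constants do not depend on $r$.*

**Theorem 2.3.** *Assume (5) and $1\le r\le n$. Some randomized Newton algorithm with at most $r$ right-hand sides per call makes $O(\sqrt n\,L\,(\ln n/r)^{1/8})$ calls and achieves (3) with probability at least $1-1/n$ on every instance (2).*

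From now on $C$ denotes an absolute constant that may change from line to line, and $n$ is sufficiently large.

## 3. The Moves of the Adversary

This section takes place in $R^{n-1}$, with coordinates $0,1,\dots,n-2$. Put $\alpha=\sqrt{8\epsilon n}$ and $\rho=1/128$.

A *state* consists of:

- a partition of $\{1,\dots,n-2\}$ into $N,F,F'$, with $|N|$ even;
- subspaces $U,V$ and vectors $\xi,\zeta$;
- matrices $G,G'$ with columns indexed by $N_0=\{0\}\cup N$;
- a number $\mu>0$.

Define $w\in R^{N_0}$ by $w_0=\alpha/\sqrt\mu$ and $w_k=1$ for $k\in N$. We require three properties.

**(S1)** $U\perp V$, $\ V\perp\operatorname{range}G$, $\ U\perp\operatorname{range}G'$, $\ G^TG'=\mu I$, and $\dim U=\dim V=(n-2-|N|)/2$.

**(S2)** $\xi-Gw\in U$ and $\zeta-G'w\in V$.

**(S3)** $\xi_0=\alpha$, and row $0$ of $G$ is $\sqrt\mu\,e_0^T$. For $k\in N$, we have $\xi_k>0$ and row $k$ of $G$ is $\xi_ke_k^T$. For $k\in F'$, both $\xi_k$ and row $k$ of $G$ vanish. The same statements hold with $(\zeta,G',F)$ in place of $(\xi,G,F')$.

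In particular, $\xi\perp V$ and $\zeta\perp U$. The subspaces $U$ and $V$ will represent the parts of the kernel and row space of $A$ that have been fixed. The vectors $\xi$ and $\zeta$ will certify that two very different completions remain possible.

Initially $F=F'=\emptyset$, $U=V=\{0\}$, $G=G'=\rho I$, $\mu=\rho^2$ and $\xi=\zeta=(\alpha,\rho e)$.

A *move* removes a set $J$ from $N$ and multiplies $\mu$ by some $\lambda>0$. This determines the new vector $w^+$. The move is specified by subspaces $\bar U\perp\bar V$ of $R^{N_0}$, each of dimension $|J|/2$, linear maps $B,B':R^{N_0\setminus J}\to R^{N_0}$, and vectors $\bar w,\bar w'$ such that

$$
\begin{gathered}
\bar V\perp \operatorname{range}B,\qquad \bar U\perp\operatorname{range}B',\qquad B^TB'=\lambda I,\\
\bar w-Bw^+\in\bar U,\qquad \bar w'-B'w^+\in\bar V.
\end{gathered}\tag{6}
$$

The new state is

$$
\begin{aligned}
U^+&=U+G\bar U, & G^+&=GB, & \xi^+&=\xi+G(\bar w-w),\\
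V^+&=V+G'\bar V, & G'^+&=G'B', & \zeta^+&=\zeta+G'(\bar w'-w).
\end{aligned}\tag{7}
$$

Substitution shows that (6) preserves (S1) and (S2). For the dimensions, note that $G'^T$ annihilates $U$ while $G'^TG=\mu I$, and symmetrically for $V$. We use two kinds of moves. In both, $\iota$ denotes the inclusion of $R^{N_0\setminus J}$ in $R^{N_0}$.

**Retirement.** Take a two-element set $J\subset N$, and name its elements $i,j$ in a uniformly random order. Put $i$ in $F$ and $j$ in $F'$, and set

$$
\begin{gathered}
\lambda=1,\qquad \bar U=\operatorname{span}\{e_i\},\qquad \bar V=\operatorname{span}\{e_j\},\qquad B=B'=\iota,\\
\bar w=w+e_i-e_j,\qquad \bar w'=w-e_i+e_j.
\end{gathered}
$$

Then (6) and (S3) hold. The coordinates $\xi_i$ and $\zeta_j$ are doubled. They never change again, because their rows in $G^+$ and $G'^+$ vanish.

**Answer move.** This move is made only when

$$
|N|\ge n/2\qquad\text{and}\qquad w_0\le\sqrt n, \tag{8}
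$$

so that $\|w\|\le\sqrt{2n}$. Its input consists of:

- a symmetric matrix $S$ on $R^{N_0}$ with $0\prec S\prec I$;
- a partition of $N$ into sets $N_1,N_2$ of equal size $\nu$, with $S_{kk}\le1/2$ on $N_1$ and $S_{kk}\ge1/2$ on $N_2$;
- a *height* $h\le200\sqrt n$, larger than a suitable absolute constant;
- a unit vector $q$ with $|q^Tw|\le h/128$.

Choose distinct $i,i'\in N_1$ and distinct $j,j'\in N_2$ uniformly at random, and let $J=\{i,i',j,j'\}$. For a vector $\phi$, write $|\phi|_J=\sum_{k\in J}|\phi_k|$. Let $\eta$ be the largest of the numbers $|q_k|$, $|(Sq)_k|$ and $|S_{kl}|$, over distinct $k,l\in J$. Call $J$ *regular* if

$$
\eta\le 1/250\qquad\text{and}\qquad |Sw|_J+|(I-S)w|_J\le h/32.
$$

Since $\nu\ge n/4$ and $\sum_{k,l}S_{kl}^2\le n$, every fixed $\phi$ satisfies

$$
\mathbb E\,|\phi|_J^2\le C\|\phi\|^2/n,\qquad \mathbb E\,\eta^2\le C/n. \tag{9}
$$

By Markov's inequality and $h\le200\sqrt n$,

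$$
\Pr(J\text{ is not regular})\le C/h^2\le 1/2. \tag{10}
$$

The move uses the distribution *conditioned on regularity*. By (10), the estimates (9) remain valid for it.

Define

$$
\sigma=-\frac{e_i}{1-S_{ii}}+\frac{e_{i'}}{1-S_{i'i'}}+\frac{e_j}{S_{jj}}-\frac{e_{j'}}{S_{j'j'}},
$$

$$
u=\kappa q+S\sigma,\qquad v=\kappa q-(I-S)\sigma.
$$

Here $\kappa$ is the positive root of

$$
u^Tv=\kappa^2+\kappa\,q^T(2S-I)\sigma-\sigma^TS(I-S)\sigma=0. \tag{11}
$$

It exists because the constant term is negative. The entries of $\sigma$ have absolute value at most $2$, and $u-v=\sigma$. Hence $\|u\|,\|v\|\le4$ and $\kappa\le8$. Reading off the coordinates in $J$ gives

$$
|v_i-1|,\ \ |v_{i'}+1|,\ \ |u_j-1|,\ \ |u_{j'}+1|\ \le\ 14\eta. \tag{12}
$$

Let $d=e_i-e_{i'}$ and $d'=e_j-e_{j'}$. By (12), $v^Td\ge1$ and $u^Td'\ge 1$. Put

$$
\beta=\frac{v}{v^Td},\qquad \Lambda=I-d\beta^T,\qquad
\beta'=\frac{u}{u^Td'},\qquad \Lambda'=I-d'\beta'^T,
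$$

$$
\lambda_1=\frac{\nu-2h}{\nu-2},\qquad \lambda_2=\frac{\nu}{\nu-2},\qquad \lambda=\lambda_1\lambda_2.
$$

Let $D$ be diagonal, with entry $\sqrt\lambda$ at $0$, entries $\lambda_1$ on $N_1$, and entries $\lambda_2$ on $N_2$. Obtain $D'$ by exchanging $\lambda_1$ and $\lambda_2$. The move puts $i,i'$ in $F$ and $j,j'$ in $F'$, and uses

$$
\begin{aligned}
\bar U&=\operatorname{span}\{u,\ \Lambda(e_i+e_{i'})\}, & \bar V&=\operatorname{span}\{v,\ \Lambda'(e_j+e_{j'})\},\\
B&=\Lambda D\iota, & B'&=\Lambda'D'\iota,\\
t&=D\iota w^++h(e_i+e_{i'}), & t'&=D'\iota w^++h(e_j+e_{j'}),\\
\bar w&=\Lambda t, & \bar w'&=\Lambda't'.
\end{aligned}
$$

To verify (6), note that $u^Tv=0$, $v^T\Lambda=0$ and $u^T\Lambda'=0$. The remaining orthogonality relations hold because the supports are disjoint. The matrices $B$ and $B'$ agree with $D\iota$ and $D'\iota$ outside the rows $\{i,i'\}$ and $\{j,j'\}$, respectively, so $B^TB'=\lambda I$. Both subspaces have dimension $2$, since $u_j\ne0$ and $v_i\neq0$. The same observations on supports give (S3).

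The constants $\lambda_1,\lambda_2$ were chosen so that

$$
\mathbb E\,t=\mathbb E\,t'=w\quad\text{before conditioning on regularity.} \tag{13}
$$

We state the next two lemmas for the unprimed quantities. The proofs for the primed ones are identical, with $u$ and $S$ in place of $v$ and $I-S$.

**Lemma 3.1.** *In an answer move, $|\beta^Tt|\le h/2$. Consequently $\bar w_i,\bar w_{i'}\in[h/2,3h/2]$. Rows $i$ and $i'$ of $B$ have norm at most $8$.*

*Proof.* Let $\tilde w$ equal $w_0$ at $0$, $\lambda_1$ on $N_1$ and $\lambda_2$ on $N_2$. This vector is not random, and $\|\tilde w-w\|\le Ch/\sqrt n$. Moreover,

$$
t=\tilde w+(h-\lambda_1)(e_i+e_{i'})-\lambda_2(e_j+e_{j'}). \tag{14}
$$

By regularity, $|v^Tw|\le 8|q^Tw|+2|(I-S)w|_J\le h/8$. Using (12), we obtain

$$
|\beta^Tt|\le|v^Tt|\le h/8+Ch/\sqrt n+28\eta h+16\le h/2.
$$

The two coordinates of $\bar w$ are $h\mp\beta^Tt$. The two rows of $B$ are $\mp\beta^TD\iota$, and $\|\beta\|\le4$, $\|D\|\le2$. ∎

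The next lemma controls the effect of a move on a coordinate that left $N$ earlier. Its key point is that the squared norm of the corresponding row grows on average by $O(1/n)$, although its random change can have order $1/\sqrt n$.

**Lemma 3.2.** *Fix $g\in R^{N_0}$ before an answer move, with $\|g\|\le9$ and $|g_k|\le\theta$ for $k\in N$. Put*

$$
\Phi=g^T(\bar w-w),\qquad \Psi=\|D\Lambda^Tg\|^2-\|g\|^2.
$$

*Then $\|B^Tg\|^2\le\|g\|^2+\Psi$, and*

$$
\begin{aligned}
|\mathbb E\Phi|&\le C/\sqrt n, & \operatorname{Var}\Phi&\le C, & |\Phi-\mathbb E\Phi|&\le C\theta\sqrt n,\\
\mathbb E\Psi&\le C/n, & \operatorname{Var}\Psi&\le C/n, & |\Psi-\mathbb E\Psi|&\le C\theta.
\end{aligned}
$$

*Proof.* The first assertion holds because $B^Tg$ is obtained from $D\Lambda^Tg$ by deleting coordinates.

We next show that every fixed vector $\phi$ satisfies

$$
\big|\mathbb E[(g^Td)(\beta^T\phi)]\big|\le C\|\phi\|/n. \tag{15}
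$$

Let $\kappa_0=(\sigma^TS(I-S)\sigma)^{1/2}$. Equation (11) gives $|\kappa-\kappa_0|\le|q^T(2S-I)\sigma|\le C\eta$. Together with (12), this yields

$$
\big|\beta^T\phi-\tfrac12\kappa_0\,q^T\phi\big|\le C\eta\|\phi\|+2|(I-S)\phi|_J.
$$

Exchanging $i$ with $i'$ and $j$ with $j'$ preserves the distribution, because regularity depends only on the set $J$. This exchange reverses $d$ and $\sigma$ and leaves $\kappa_0$ unchanged. Hence $\mathbb E[(g^Td)\kappa_0]=0$. Now (15) follows from $|g^Td|\le|g|_J$, the Cauchy–Schwarz inequality and (9).

We have

$$
\Psi=\big(\|Dg\|^2-\|g\|^2\big)-2(g^Td)(\beta^TD^2g)+(g^Td)^2\|D\beta\|^2.
$$

The first term is not random, and it is at most $C/n$ because $\|D\|\le1+C/n$. The expectations of the other two are bounded by (15) and (9). Their sum has absolute value at most $C|g|_J$. This proves the three estimates for $\Psi$.

Similarly,

$$
\Phi=g^T(t-w)-(g^Td)(\beta^Tt).
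$$

By (14) and Lemma 3.1, $\Phi$ differs from the constant $g^T(\tilde w-w)$ by at most $2h|g|_J$. This gives the bounds on its variance and its deviation.

Before conditioning, $g^T(t-w)$ has mean zero by (13), and variance at most $Ch^2/n$. By (10) and the Cauchy–Schwarz inequality, its mean after conditioning has absolute value at most $C/\sqrt n$. Finally, (12) and (14) give $|\beta^Tt-\beta^T\tilde w|\le C(h\eta+1)$. Therefore (15) and (9) imply

$$
\big|\mathbb E[(g^Td)(\beta^Tt)]\big|\le C\|\tilde w\|/n+Ch/n+C/\sqrt n\le C/\sqrt n.\qquad∎
$$

## 4. Two Indistinguishable Linear Programs

Put $\omega=(1-8\epsilon)n/2$. We take $L_0$ large enough that $\omega\ge n/4$.

**Theorem 4.1.** *Assume (5), with $c_0$ sufficiently small and $L_0,n_0$ sufficiently large. For every deterministic Newton algorithm there are $m\times n$ matrices $A_1,A_2$ with orthonormal rows, and vectors $\hat x,\hat z\ge0$, such that:*

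*(i) $A_1e=A_2e$, and the two matrices give the same answers for as long as the algorithm stays within $c_0\sqrt n\,L$ calls and $c_0(nL/\ln n)^{2/3}$ right-hand sides;*

*(ii) $\hat x-e\in\ker A_1$, $\ \hat z-e\in\operatorname{range}A_2^T$, and $e^T\hat x=e^T\hat z=\omega$.*

The rest of this section proves Theorem 4.1 and then deduces Theorem 2.1.

We precede the algorithm by the call $M=I$, $(f,p)=(e,0)$. Its answer has $\Delta y=-Ae$, and so it supplies $b$. Including this call, the numbers of calls and right-hand sides to be answered are at most

$$
T=2c_0\sqrt n\,L\qquad\text{and}\qquad K=2c_0(nL/\ln n)^{2/3}\le 2c_0\,n/\ln^2n.
$$

Set

$$
\theta=100\sqrt{K/n},\qquad h_1=C_1\sqrt K\,\ln n,\qquad h_2=200\sqrt n.
$$

The absolute constant $C_1$ is chosen in Lemma 4.2. We then take $c_0$ small enough that $h_1\le h_2$. The constants denoted by $C$ depend on neither.

### Transferring the state to $R^n$

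For $(\tau,a)\in R\times R^{n-2}$, define

$$
\begin{aligned}
E(\tau,a)&=\frac{\tau}{\alpha}(\omega e_{n-1}-e)+(a,\,-e^Ta,\,0),\\
E'(\tau,a)&=\frac{\tau}{\alpha}(\omega e_n-e)+(a,\,0,\,-e^Ta).
\end{aligned}
$$

Since $n-2\omega=\alpha^2$, we have $E^TE'=I$. Associate with a state the objects

$$
\mathcal U=EU+(\operatorname{range}E')^\perp,\qquad \mathcal V=E'V,\qquad H=EG,\qquad H'=E'G'.
$$

By (S1),

$$
\mathcal U\perp\mathcal V,\qquad \mathcal V\perp\operatorname{range}H,\qquad \mathcal U\perp\operatorname{range}H',\qquad H^TH'=\mu I,
$$

and $\dim\mathcal U+\dim\mathcal V+|N_0|=n$.

The adversary also keeps a linear isometry $R$ from a subspace $\mathcal Y\subset R^m$ onto $\mathcal V$. It extends $R$ whenever $\mathcal V$ grows. In the end, $R$ will be the restriction of $A^T$ to $\mathcal Y$.

### Absorbers

An index $k$ that enters $F$ in an answer move is called an *absorber*. Let $h(k)$ be the height of that move, and let $\xi_k^\circ>0$ be the value of $\xi_k$ just before it. At later times, the *level* of $k$ is $\xi_k/\xi_k^\circ$. Its *row* $g$ is row $k$ of $G$ divided by $\xi_k^\circ$. Absorbers in $F'$ are defined in the same way from $\zeta$ and $G'$.

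By Lemma 3.1, the level starts in $[h(k)/2,3h(k)/2]$, and initially $\|g\|\le8$. By (7), a later move adds $g^T(\bar w-w)$ to the level and replaces $g$ by $B^Tg$.

### Answering a call

Let the call have matrix $M$ and right-hand sides $(f_l,p_l)$.

*Step 1.* For each $p_l$ not yet in $\mathcal Y$, retire two indices. This enlarges $\mathcal V$ by one dimension, and we use it to extend $R$ to $\mathcal Y+\operatorname{span}\{p_l\}$. Then let $\mathcal F$ be the span of the vectors $f_l-MRp_l$.

*Step 2.* While the row of some absorber has $|g_k|>\theta$ for some $k\in N$, retire $k$ together with any other index of $N$.

*Step 3.* If $\mathcal F\subset M\mathcal U+\mathcal V$, write $f_l-MRp_l=Mu_l+v_l$ with $u_l\in\mathcal U$ and $v_l\in\mathcal V$. Return

$$
\Delta x=Rp_l+u_l,\qquad \Delta y=-R^{-1}v_l. \tag{16}
$$

*Step 4.* Otherwise, make an answer move with the input described next, and go to Step 2.

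Let $\tilde H$ be obtained by subtracting from each column of $H$ its $M$-orthogonal projection onto $\mathcal U$. Then $\tilde H^T$ annihilates $M\mathcal U$ and $\mathcal V$, and $\tilde H^TH'=\mu I$. The sum $M\mathcal U+\mathcal V$ is direct, because $M$ is positive definite and $\mathcal U\perp\mathcal V$. Counting dimensions gives

$$
\ker\tilde H^T=M\mathcal U+\mathcal V. \tag{17}
$$

Put $\bar M=\tilde H^TM\tilde H/\mu$, which is positive definite, and $\bar{\mathcal F}=\tilde H^T\mathcal F\neq\{0\}$.

Each diagonal entry of $(I+s\bar M)^{-1}$ decreases continuously from $1$ to $0$ as $s$ runs over $(0,\infty)$. For each $k\in N$, consider the value of $s$ at which entry $k$ equals $1/2$, and let $s$ be a median of these values. Then $S=(I+s\bar M)^{-1}$ admits the required partition $N_1,N_2$. We choose $q$ and $h$ as follows.

- If $\dim\bar{\mathcal F}\ge2$, take a unit vector $q\in S\bar{\mathcal F}$ orthogonal to $w$, and use the small height $h_1$.
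- If $\dim\bar{\mathcal F}=1$, take a unit vector $q\in S\bar{\mathcal F}$ and use the height $h_2$. This is allowed because $|q^Tw|\le\sqrt{2n}\le h_2/128$.

Since $s\bar MS=I-S$, the vectors $u,v$ of the move satisfy

$$
\tilde H^T(sMHu+H'v)=\mu(s\bar Mu+v)=\mu\kappa S^{-1}q\ \in\ \bar{\mathcal F}\setminus\{0\}.
$$

The move adds $Hu$ to $\mathcal U$ and $H'v$ to $\mathcal V$. By (17), it therefore lowers the dimension of $\mathcal F$ modulo $M\mathcal U+\mathcal V$. No move raises this dimension. Hence a call with $r$ right-hand sides causes at most $r$ answer moves, and *at most one of them has height $h_2$*. In all, there are at most $K$ answer moves and $4K$ absorbers.

### Controlling the process

We use Freedman's inequality [4] in the following form. Suppose a martingale starts at $0$, has increments bounded in absolute value by $b_*$, and has total conditional variance at most $v_*$. Then the probability that its absolute value ever reaches $a$ is at most

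$$
2\exp\!\big(-a^2/(2v_*+2b_*a)\big). \tag{18}
$$

**Lemma 4.2.** *With positive probability, the procedure answers all calls within the budget, and its final state satisfies*

$$
\xi\ge0,\quad \zeta\ge0,\quad \sum_{k\ge1}\xi_k\le n/4,\quad \sum_{k\ge1}\zeta_k\le n/4,\quad \dim U=\dim V\le n/16.
$$

*Proof.* Give each absorber an *account*. It starts at $\|g\|^2\le64$, and each later answer move adds to it the quantity $\Psi$ of Lemma 3.2. A retirement deletes two entries of $g$ and leaves the account unchanged. By induction,

$$
\text{account}\ \ge\ \|g\|^2+\text{sum of the squared entries deleted by retirements}. \tag{19}
$$

Stop the process and declare *failure* if some account exceeds $66$, or if some level moves more than $h_1/4$ from its initial value.

*The moves are legitimate until failure.* By (19), $\|g\|\le9$ for every absorber. Each retirement in Step 2 deletes an entry larger than $\theta$ in absolute value. So there are at most $4K\cdot66/\theta^2<n/32$ such retirements. Step 1 and the answer moves remove at most $6K\le n/16$ indices. Thus at most $n/8$ indices ever leave $N$. It follows that $|N|\ge n/2$ and $\dim V\le n/16<m$, so the isometry $R$ can always be extended.

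An answer move has $\lambda\ge1-2h/\nu\ge\exp(-16h/n)$. Also

$$
\frac{16(Th_2+Kh_1)}{n}=\big(6400c_0+16C_1(2c_0)^{3/2}\big)L\le L/2 \tag{20}
$$

for small $c_0$. Hence $\mu\ge\rho^2\sqrt\epsilon\ge8\epsilon$ when $L_0$ is large. This gives $w_0\le\sqrt n$, and so (8) holds. Step 2 ensures the remaining hypothesis of Lemma 3.2.

*Accounts.* Fix an absorber, identified by its order of creation. By Lemma 3.2, the conditional means of the increments of its account sum to at most $CK/n\le1$. The centered increments form a martingale with $v_*\le CK/n$ and $b_*\le C\theta$. Since $K\le2c_0n/\ln^2n$, inequality (18) with $a=1$ shows that the account exceeds $66$ with probability at most $n^{-3}$, provided $c_0$ is small.

*Levels.* In the answer moves, the conditional means of the increments of a level have absolute values summing to at most $CK/\sqrt n\le C\sqrt K$. The conditional variances sum to at most $CK$. Each centered increment has absolute value at most $C\theta\sqrt n\le C\sqrt K$.

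A retirement changes the level by $\pm(g_i-g_j)$ with a fair sign. These changes are bounded by a constant, and by (19) their variances sum to at most $132$.

We may therefore apply (18) with $v_*\le CK$, $b_*\le C\sqrt K$ and $a=h_1/8$. For a sufficiently large absolute constant $C_1$, the level moves by more than $h_1/4$ with probability at most $n^{-3}$.

A union bound shows that failure has probability at most $8K/n^3<1/4$. Without failure, every level lies in $[h(k)/4,\,2h(k)]$. The other coordinates are nonnegative by (S3) and the definition of retirement. Hence $\xi,\zeta\ge0$.

*Sums.* Let $\Sigma$ be the sum of $h(k)\xi_k^\circ$ over the absorbers in $F$, plus the sum of $\xi_k$ over all other $k\ge1$. Then $\Sigma\ge0$, and initially $\Sigma\le\rho n$.

A retirement preserves the expectation of $\Sigma$. An answer move changes $\Sigma$ by $\sum_{k\in N}\xi_k(t_k-1)$, which has mean zero before conditioning, by (13). By (10), conditioning multiplies the expectation by at most $(1-C/h_1^2)^{-1}$. Thus, for the stopped process,

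$$
\mathbb E\,\Sigma\le(1-C/h_1^2)^{-K}\rho n\le2\rho n.
$$

With probability at least $7/8$, we have $\Sigma\le16\rho n$. If there is also no failure, then $\sum_{k\ge1}\xi_k\le2\Sigma\le n/4$. The same argument applies to $\zeta$. All the assertions therefore hold together with probability at least $1/2$. ∎

*Proof of Theorem 4.1.* Fix an outcome given by Lemma 4.2, and put $\hat x=e+E\xi$ and $\hat z=e+E'\zeta$. Since $\xi_0=\zeta_0=\alpha$,

$$
\hat x=\Big(\xi_1,\dots,\xi_{n-2},\ \omega-\sum_{k\ge1}\xi_k,\ 0\Big),\qquad
\hat z=\Big(\zeta_1,\dots,\zeta_{n-2},\ 0,\ \omega-\sum_{k\ge1}\zeta_k\Big).
$$

Both vectors are nonnegative with sum $\omega$. Also $\hat x-e\perp\mathcal V$ and $\hat z-e\perp\mathcal U$.

The dimension bound allows us to choose subspaces $W_1,W_2$ of dimension $n-m$ with

$$
\mathcal U+\operatorname{span}\{\hat x-e\}\subset W_1\subset\mathcal V^\perp,\qquad
\mathcal U\subset W_2\subset(\mathcal V+\operatorname{span}\{\hat z-e\})^\perp.
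$$

For $k=1,2$, let $A_k^T$ be an isometry from $R^m$ onto $W_k^\perp$ that extends $R$. Then (ii) holds. Every answer (16) satisfies (4) for both matrices, which gives (i). ∎

*Proof of Theorem 2.1.* If the algorithm exceeds the budget on $A_1$, there is nothing to prove. Otherwise it returns the same point $(x,y,z)$ on both instances, and this point satisfies (3) for both.

Since $\hat z-e\in\operatorname{range}A_2^T$ and $\|\hat z-e\|\le n$, we have

$$
(\hat z-e)^T(x-e)\le n\|A_2x-b\|\le\epsilon n.
$$

Expanding the left side and using $\hat z^Tx\ge0$ gives

$$
e^Tx\ge n-\omega-\epsilon n=n/2+3\epsilon n. \tag{21}
$$

In the same way, $\hat x-e\in\ker A_1$ gives $e^Tz\ge n/2+3\epsilon n$.

The vector $x-e$ is within distance $\epsilon$ of $\ker A_1$, and $z-e$ is within distance $\epsilon$ of its orthogonal complement. Therefore

$$
(x-e)^T(z-e)\ge-\epsilon(\|x-e\|+\|z-e\|)\ge-\epsilon(e^Tx+e^Tz+n).
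$$

It follows that

$$
x^Tz\ge(1-\epsilon)(e^Tx+e^Tz)-(1+\epsilon)n\ge(4\epsilon-6\epsilon^2)n>\epsilon n.
$$

This contradicts (3). ∎

## 5. Detecting Infeasibility

Sections 4 and 5 of [7] extract information on infeasibility from the iterates. We show that even a yes-or-no answer is subject to our lower bound.

Let $AA^T=I$ and $e\notin\operatorname{range}A^T$, and put

$$
\tilde A=\begin{pmatrix}A\\ e^T\end{pmatrix},\qquad \tilde b=\begin{pmatrix}Ae\\ n/2\end{pmatrix}.
$$

The matrix $\tilde A$ has full row rank. Every solution of $\tilde Ax=\tilde b$, $x\ge0$ has the known $1$-norm $n/2$.

**Theorem 5.1.** *Assume (5). Suppose a deterministic algorithm is given $\tilde b$, makes calls (4) for $\tilde A$, and always distinguishes between the following cases:*

*(i) $\tilde Ax=\tilde b$ has a solution $x>0$;*

*(ii) $\|\tilde Ax-\tilde b\|>\epsilon$ for every $x\ge0$.*

*Then on some instance of type (i) it makes more than $c_0\sqrt n\,L$ calls or uses more than $\frac12c_0(nL/\ln n)^{2/3}$ right-hand sides.*

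*Proof.* A call for $\tilde A$ can be simulated by one call for $A$ with the additional right-hand side $(e,0)$. Indeed, the answer $\Delta x^e$ to this right-hand side satisfies $e^T\Delta x^e=(\Delta x^e)^TM\Delta x^e>0$ whenever $e\notin\operatorname{range}A^T$. Adding a suitable multiple of it to each of the other answers enforces the last equation. Let the simulation halt if $e^T\Delta x^e=0$. It uses at most twice as many right-hand sides as the original algorithm.

Apply Theorem 4.1 to the simulation. Since $\hat x-e\in\ker A_1$ has nonzero sum, $e\notin\operatorname{range}A_1^T$. Hence $\|A_2e\|=\|A_1e\|<\|e\|$, so both matrices are admissible and the simulation never halts early.

For $A_1$, the point with sum $n/2$ on the segment from $\hat x$ to $e$ is positive and feasible. For $A_2$, a nonnegative point with residual at most $\epsilon$ would satisfy both (21) and $e^Tx\le n/2+\epsilon$, which is impossible. The two instances require different answers, so the budget must be exceeded. ∎

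## 6. Random Right-Hand Sides

The adversary needs to see the right-hand sides before fixing the matrix. We now show that this is more than a feature of the proof. Below, $\circ$ denotes the componentwise product.

*Proof of Theorem 2.3.* Let $k=c_1(r/\ln n)^{1/8}$, where $c_1$ is a small absolute constant. If $k<1$, the algorithms of [8, 14] suffice. Otherwise put $\delta=k/\sqrt n\le1/2$ and $Q=11k^2$.

We keep an interior feasible point and a number $\mu$ such that $\pi=Xz/\mu$ satisfies $\|\pi-e\|\le1/4$. This holds initially with $\mu=1$. We show how to replace $\mu$ by $(1-\delta)\mu$ using two calls.

For $s\in R^n$, the solution of (1) with right-hand side $(0,0,\mu s)$ has $X^{-1}\Delta x=Ps$ and $Z^{-1}\Delta z=P's$, where

$$
P=\Omega^{-1/2}\Pi\,\Omega^{-1/2},\qquad P'=\Omega^{-1}-P,\qquad \Omega=\operatorname{diag}(\pi),
$$

and $\Pi$ is an orthogonal projection. Thus $\|P\|,\|P'\|\le4/3$. Let $s^\circ=(1-\delta)e-\pi$, so that $\|s^\circ\|\le2k$.

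In the first call, use $s^\circ$ and $r-1$ independent random sign vectors $\chi$. Let $\hat P$ be the average of the matrices $(P\chi)\chi^T$, and let $\hat P'=\Omega^{-1}-\hat P$. By Hoeffding's inequality [10], with probability at least $1-n^{-3}$ every entry of $\hat P-P$ has absolute value at most $\tau=C\sqrt{(\ln n)/r}$. For small $c_1$, we have $\tau Q^2\le1/80$.

Without any further call, find $\hat u,\hat v$ such that $t=\pi\circ\hat u\circ\hat v$ satisfies

$$
\begin{gathered}
\|t\|_1\le Q,\qquad \|\hat u\|\le2Q,\qquad \hat u+\hat v\ge-e,\\
\|\hat u-Ps^\circ+\hat Pt\|_\infty\le\tau Q,\qquad \|\hat v-P's^\circ+\hat P't\|_\infty\le\tau Q.
\end{gathered}\tag{22}
$$

To see that a solution exists, write the central point for $(1-\delta)\mu$ as $x\circ(e+u^*)$, $z\circ(e+v^*)$, and put $t^*=\pi\circ u^*\circ v^*$. Then

$$
u^*=P(s^\circ-t^*),\qquad v^*=P'(s^\circ-t^*),\qquad e^Tt^*=0.
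$$

Also $(1+u_i^*)(1+v_i^*)=1+s_i^\circ/\pi_i\ge2/5$, with both factors positive. This implies $u^*+v^*\ge-e$. It also implies that if $u_i^*$ and $v_i^*$ have the same sign, both are at most $|s_i^\circ|/\pi_i$ in absolute value. Therefore

$$
\|t^*\|_1=2\sum_i\max\{t_i^*,0\}\le\tfrac83\|s^\circ\|^2\le Q.
$$

Hence $\|u^*\|\le\frac43(2k+Q)\le2Q$, and $(u^*,v^*)$ satisfies (22).

Take any solution of (22). In the second call use $s=s^\circ-t$, and take the full step. With $u=Ps$ and $v=P's$, we have

$$
\|u-\hat u\|_\infty\le2\tau Q,\qquad \|v-\hat v\|_\infty\le2\tau Q,\qquad \|v\|\le2Q.
$$

The new complementarity products, divided by $\mu$, equal $(1-\delta)e+\pi\circ(u\circ v-\hat u\circ\hat v)$. The last term has norm at most

$$
\tfrac54\cdot2\tau Q\,(\|v\|+\|\hat u\|)\le10\tau Q^2\le(1-\delta)/4.
$$

In particular, $(1+u_i)(1+v_i)>0$. Since also $2+u_i+v_i\ge1-4\tau Q>0$, both factors are positive. The new point is therefore interior feasible and satisfies the invariant for $(1-\delta)\mu$.

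After $O(L/\delta)$ repetitions, $x^Tz\le\frac54n\mu\le\epsilon n$. A union bound over the repetitions gives the stated probability. ∎

## 7. Concluding Remarks

Within the range of Corollary 2.2, no deterministic Newton algorithm improves the short-step bound by more than a constant factor. This covers infeasible iterates, distinct step lengths, wide neighborhoods, arbitrary scalings, and optimization over all stored directions. Inequality (20) explains why. A call costs the adversary order $1/\sqrt n$ in the logarithm of the accuracy, whereas an additional right-hand side costs only order $\sqrt K\ln n/n$.

The results have three limitations.

- They count calls, and are not bounds on running time. An algorithm that reads the entries of $A$ or of its factors lies outside the model. Likewise, we make no claim that (22) can be solved cheaply.
- The right-hand sides of a call are chosen together and share one matrix. We have not shown that the exponent $2/3$ in Theorem 2.1 is best possible.
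- Theorem 2.3 saves calls but not right-hand sides. We have not determined whether a randomized algorithm can bring the total number of right-hand sides below $\sqrt n\,L$ by a power of $n$ when $m$ is proportional to $n$.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," arXiv:1708.01544.

[2] X. Allamigeon, S. Gaubert and N. Vandame, "No self-concordant barrier interior point method is strongly polynomial," arXiv:2201.02186.

[3] A. Deza, E. Nematollahi and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," *Mathematical Programming* **113** (2008) 1–14.

[4] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability* **3** (1975) 100–118.

[5] J. Gondzio, "Multiple centrality corrections in a primal-dual method for linear programming," *Computational Optimization and Applications* **6** (1996) 137–156.

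[6] S. Jiang, R. Kyng and G. Zöcklein, "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403.

[7] M. Kojima, N. Megiddo and S. Mizuno, "A primal-dual infeasible-interior-point algorithm for linear programming," *Mathematical Programming* **61** (1993) 263–280.

[8] M. Kojima, S. Mizuno and A. Yoshise, "A polynomial-time algorithm for a class of linear complementarity problems," *Mathematical Programming* **44** (1989) 1–26.

[9] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games," arXiv:2412.06990.

[10] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association* **58** (1963) 13–30.

[11] Y. T. Lee and A. Sidford, "Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves," arXiv:1910.08033.

[12] S. Mehrotra, "On the implementation of a primal-dual interior point method," *SIAM Journal on Optimization* **2** (1992) 575–601.

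[13] S. Mizuno, "Polynomiality of infeasible-interior-point algorithms for linear programming," *Mathematical Programming* **67** (1994) 109–119.

[14] R. D. C. Monteiro and I. Adler, "Interior path following primal-dual algorithms. Part I: Linear programming," *Mathematical Programming* **44** (1989) 27–41.

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[16] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity* **8** (1992) 153–175.

[17] J. Renegar, "A polynomial-time algorithm, based on Newton's method, for linear programming," *Mathematical Programming* **40** (1988) 59–93.

[18] M. J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," *Annals of Operations Research* **62** (1996) 233–252.

[19] Y. Zhang, "On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem," *SIAM Journal on Optimization* **4** (1994) 208–227.
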